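# The Optimal Trade-off Between Gaussian Differential Privacy and Regret in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of $\eta$-Gaussian differential privacy (GDP) in $K$-armed bandits with rewards in $[0,1]$. For every $\eta\in(0,1]$ and $T\ge K\ln(K)/\eta$, the minimax regret is
$$\Theta\Big(\sqrt{KT}+\frac K\eta\sqrt{\ln(e+\eta T/K)}\Big),$$
and this formula can fail at $T=K/\eta$. The upper bound is attained by an anytime algorithm, GDP-UCB, whose problem-dependent regret also has the optimal order. For every fixed $\eta$, it attains the exact asymptotic regret constant of the best non-private algorithms. If the privacy level $\eta_T$ varies with the horizon, that constant is attainable if and only if $\eta_T\sqrt{\ln T}\to\infty$. Regret $O(\ln^{1+\alpha}T)$, which Hu et al. (2025) obtained under $\tilde O(T^{(1-\alpha)/4})$-GDP, is attainable if and only if $\eta_T=\Omega(\ln^{-1/2-\alpha}T)$.

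## 1 Introduction

In a stochastic bandit problem, an agent repeatedly pulls one of $K$ arms and sees a random reward from that arm only. Its *regret* is the expected reward lost over $T$ rounds by not always pulling the best arm. When rewards come from individuals, later pulls can disclose their data. Differential privacy (DP) limits this disclosure. A private agent must therefore balance privacy against regret, as well as exploration against exploitation.

Gaussian differential privacy (Dong et al., 2022) measures privacy by one parameter $\eta$, with smaller values giving more protection. Ou et al. (2024) showed that Thompson Sampling with Gaussian priors is $O(\sqrt T)$-GDP. Hu et al. (2025) improved on this with DP-TS-UCB. For $\alpha\in[0,1]$, it is $\tilde O(T^{(1-\alpha)/4})$-GDP, has regret $O(K\ln^{1+\alpha}(T)/\Delta)$ when the gaps are $\Delta$, and has worst-case regret $O(\sqrt{KT\ln^{1+\alpha}T})$. It needs to know $T$. Its authors conjectured that the loss of the anytime property and the weaker worst-case bound were the price of its better privacy.

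We show that neither price has to be paid, and we identify the best possible trade-off. Our algorithm, GDP-UCB, keeps two private upper confidence bounds for each arm and uses the smaller one. The first assigns **different confidence levels to sampling error and to privacy noise**, and it controls the finite-time regret. The second is computed from **noisy histograms**, and it controls the asymptotic constant. Each reward enters at most two Gaussian releases, so the privacy loss does not grow with time.

**Preview of results.** Throughout, write
$$\Pi:=\frac K\eta\sqrt{\ln(e+\eta T/K)}.$$
GDP-UCB is $\eta$-GDP for any chosen $\eta\in(0,1]$ (Theorem 4.5). It satisfies the non-private worst-case and problem-dependent bounds up to an additive $O(\Pi)$, and it attains the optimal non-private coefficient of $\ln T$ (Theorem 4.3). The term $\Pi$ is necessary, logarithm included, once $T\ge K\ln(K)/\eta$ (Theorem 5.1). Theorem 5.2 and Corollary 5.3 give the converses for fixed instances. Proposition 5.4 shows that Theorem 5.1 needs a condition on the horizon.

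## 2 Learning Problem

### 2.1 Stochastic Bandits

There are $K\ge2$ arms. Arm $i$ has a reward distribution $p_i$ on $[0,1]$ with mean $\mu_i$. Arm 1 is optimal, and $\Delta_i=\mu_1-\mu_i$. The reward vectors $X_t=(X_1(t),\dots,X_K(t))$ are i.i.d. over rounds, with $X_i(t)\sim p_i$. In round $t$ the agent pulls $i_t$ and observes $X_{i_t}(t)$. If $N_i$ is the number of pulls of arm $i$ in $T$ rounds, the regret is
$$\mathcal R(T)=\sum_i\Delta_i\,\mathbb E[N_i].$$

Let $\mathcal K_{\inf}(p,\mu)$ be the infimum of $\mathrm{KL}(p,p')$ over distributions $p'$ on $[0,1]$ with mean above $\mu$. For $\mu_1<1$, put
$$C^*:=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathcal K_{\inf}(p_i,\mu_1)}.$$
Any algorithm with regret $T^{o(1)}$ on all instances, private or not, has $\liminf\mathcal R(T)/\ln T\ge C^*$ (Lai and Robbins, 1985; Burnetas and Katehakis, 1996).

We write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$.

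### 2.2 Differential Privacy

We use the privacy model of Hu et al. (2025). Two deterministic sequences of reward vectors are *neighbours* if they differ in at most one round. The output is the sequence of pulled arms.

**Definition 2.1.** Let $P,Q$ be the laws of $(i_1,\dots,i_t)$ on two neighbours. Each condition below is required for all neighbours and all $t\le T$. An algorithm is

- *$(\varepsilon,\delta)$-DP* if $P(S)\le e^\varepsilon Q(S)+\delta$ for all events $S$;
- *$\eta$-GDP* if every test of $P$ against $Q$ with type I error at most $x$ has type II error at least $\Phi(\Phi^{-1}(1-x)-\eta)$, where $\Phi$ is the standard normal distribution function;
- *$\rho$-zCDP* if the Rényi divergence of $P$ from $Q$ of each order $s>1$ is at most $\rho s$ (Bun and Steinke, 2016).

Thus $\eta$-GDP says that $P$ and $Q$ are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\eta,1)$.

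**Theorem 2.2** (Dong et al., 2022). *An algorithm is $\eta$-GDP if and only if it is $(\varepsilon,\delta_\eta(\varepsilon))$-DP for every $\varepsilon\ge0$, where*
$$\delta_\eta(\varepsilon)=\Phi(-\varepsilon/\eta+\eta/2)-e^\varepsilon\Phi(-\varepsilon/\eta-\eta/2).$$

## 3 Related Work

Our indices use several non-private ideas. Confidence levels of the form $\ln_+(t/(Kn))$ come from MOSS (Audibert and Bubeck, 2009) and its anytime version (Degenne and Perchet, 2016). Lattimore (2018) lets the confidence level depend on the pull counts of other arms. Garivier et al. (2022) combine MOSS with a $\mathcal K_{\inf}$ index, and we use the dual formula for $\mathcal K_{\inf}$ of Honda and Takemura (2010). One step of our analysis is a self-bounding argument, as in Zimmert and Seldin (2021).

Under $(\varepsilon,0)$-DP, the privacy cost on a fixed instance has order $K\ln(T)/\varepsilon$ (Shariff and Sheffet, 2018; Sajed and Sheffet, 2019). We take arm-specific doubling epochs from Hu et al. (2021) and Azize and Basu (2022). Azize et al. (2025) determine the asymptotic constant for Bernoulli rewards, which exceeds $C^*$ when $\varepsilon$ is small. Our second index follows their idea of accumulating noisy batches without forgetting.

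The closest upper bounds are those of Azize and Basu (2024). Under $\eta^2/2$-zCDP, their AdaC-UCB has regret
$$O\Big(\sum_{i:\Delta_i>0}\frac{\ln T}{\Delta_i}+\frac{K\sqrt{\ln T}}\eta\Big)\quad\text{and}\quad O\Big(\sqrt{KT\ln T}+\frac{K\sqrt{\ln T}}\eta\Big).$$
So the order of our upper bound on a fixed instance, as $T\to\infty$, was already known for zCDP. We sharpen both finite-time bounds and obtain the exact constant. Their minimax lower bound is $\Omega(\sqrt{KT}+\sqrt K/\eta)$. Our results also hold for zCDP, and they close this gap for $T\ge K\ln(K)/\eta$.

Two lower bounds for $(\varepsilon,\delta)$-DP are relevant. The bound of Wang and Zhu (2024), evaluated at $\delta=1/T$ and $\varepsilon\asymp\eta\sqrt{\ln T}$, already gives the order $K\sqrt{\ln T}/\eta$ for long horizons. Luu (2026, Theorem 4) proves a minimax bound $\Omega(\min\{T,\sqrt{KT}+K/\varepsilon\})$ for $\delta\le1/(100T)$. Converted to GDP, its privacy term is $K/(\eta\sqrt{\ln(\eta T)})$, with the logarithm in the denominator.

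Our lower bounds share two devices with Luu's paper. One is to change one round at a time, using that a reward matters only if its arm is pulled. The other is to differentiate functions of the pull counts under a prior with one anchor arm. To reach the sharp rate, we also divide the slack $\delta$ among the arms and use two different points of the privacy curve. Luu's Theorem 8 gives a threshold analogous to our Corollary 5.3(b) for pure *joint* DP, where each person's own arm is hidden.

## 4 GDP-UCB

### 4.1 GDP-UCB Algorithm

**Epochs and batches.** Let $n_0=\lceil1/\eta\rceil$. The pulls of each arm are divided into consecutive groups in two ways. *Epoch* $r=0,1,\dots$ has $n_r=2^rn_0$ pulls. *Batch* $b=1,2,\dots$ has $b^2n_0^2$ pulls. Let $m_b=n_0^2\sum_{j\le b}j^2$ be the total size of the first $b$ batches.

> **Algorithm 1: GDP-UCB.** Input: $\eta\in(0,1]$. For $t=1,2,\dots$:
>
> 1. Pull the arm $i=i_t$ that maximizes $\theta_i(t)=\min\{U_i(t),V_i(t)\}$, defined in (1) and (2). Break ties by smallest index.
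> 2. If this pull opens epoch $r$ of arm $i$, set the *rank* $k_{i,r}$ to the number of arms, including $i$, that have opened epoch $r$.
> 3. If it closes epoch $r$, let $\hat\mu_{i,r}$ be the mean reward in that epoch. Release $\tilde\mu_{i,r}=\hat\mu_{i,r}+Z_{i,r}$, where $Z_{i,r}\sim\mathcal N(0,2\cdot4^{-r})$.
> 4. If it closes batch $b$, round the rewards of that batch up to the grid $\{1/b,\dots,1\}$. Let $H_{i,b}(l)$ count those equal to $l/b$. Release $\tilde H_{i,b}=H_{i,b}+\mathcal N(0,4n_0^2I_b)$.

**The first index.** Let $r$ be the last epoch that arm $i$ completed before round $t$. Set
$$U_i(t)=\tilde\mu_{i,r}+u_r(t/k_{i,r})+v_r(t),\tag{1}$$
where
$$u_r(x)=\sqrt{\frac{\ln_+(x/n_r)}{n_r}},\qquad v_r(t)=2^{-r}\sqrt{8\ln_+\frac t{Kn_0}}.$$
If no epoch is complete, set $U_i(t)=\infty$. The bonus $u_r$ covers sampling error, and $v_r$ covers privacy noise.

**The second index.** For $q,\lambda\in(0,1)$ and $x\in[0,1]$, define
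$$f_{q,\lambda}(x)=\ln\Big(1+\lambda\frac{q-x}{1-q}\Big),$$
$$W_{i,b}(q,\lambda)=\sum_{j=1}^b\sum_{l=1}^j\Big[f_{q,\lambda}(l/j)\tilde H_{i,j}(l)-2n_0^2f_{q,\lambda}(l/j)^2\Big].$$
A large value of $W_{i,b}(q,\lambda)$ is evidence that $\mu_i<q$. Let $G_b=\{l/(b+1):1\le l\le b\}$. If arm $i$ has completed $b$ batches before round $t$, set
$$V_i(t)=\min\Big\{q\in G_b:\max_{\lambda\in G_b}W_{i,b}(q,\lambda)\ge\ln\big(b^4t\ln^2(et)\big)\Big\},\tag{2}$$
with $\min\emptyset=\infty$.

The next two lemmas, proved in Appendix B, show that both indices are optimistic enough. In the analysis we set $k_{i,r}=0$ if arm $i$ has not opened epoch $r$ by round $T$.

**Lemma 4.1.** $\sum_{t\ge1}\mathbb P\{V_1(t)\le\mu_1\}\le4$.

**Lemma 4.2.** *For $\gamma\ge0$, let $D(\gamma)=\sum_{t\le T}\mathbb E(\mu_1-\gamma-U_1(t))_+$. Then*
$$D(\gamma)\le\sum_{r\ge0}\frac{e^{-2n_r\gamma^2}}{\sqrt{n_r}}\,\mathbb E\min\{T,2k_{1,r}n_r\}+8Kn_0.$$

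### 4.2 Regret Analysis of GDP-UCB

**Theorem 4.3.** *GDP-UCB has the following guarantees. Parts (a) and (b) hold for all $T$ and $\eta\in(0,1]$, with universal constants.*

*(a) On every instance, $\mathcal R(T)=O(\sqrt{KT}+\Pi)$.*

*(b) If the optimal arm is unique, then*
$$\mathcal R(T)=O\Big(\sum_{i\ne1}\frac{\ln(e+T\Delta_i^2)}{\Delta_i}+\Pi\Big).$$

*(c) Fix an instance with $\mu_1<1$. If $\eta$ is fixed, or more generally if $\eta=\eta_T\in(0,1]$ satisfies $\eta_T\sqrt{\ln T}\to\infty$, then $\limsup_T\mathcal R(T)/\ln T\le C^*$.*

When $\eta=1$, the term $\Pi$ is absorbed in both bounds. For (b), this follows from $\ln(e+T)\le\ln(e+T\Delta_i^2)+2\ln(1/\Delta_i)$.

**Corollary 4.4.** *With $\eta=1$ and $T\ge K$, GDP-UCB has regret $O(\sqrt{KT})$. If the optimal arm is unique, its regret is also $O(\sum_{i\ne1}\ln(e+T\Delta_i^2)/\Delta_i)$.*

**Discussion.** Hu et al. (2025) also assume a unique optimal arm, and their GDP parameter exceeds 1 for every $\alpha$. The single choice $\eta=1$ therefore improves their privacy guarantee and both regret guarantees for all $\alpha$, without knowledge of $T$.

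*Proof sketch of Theorem 4.3.* A suboptimal arm $i$ is pulled only if $V_1$ is too low, $U_1$ is too low, or $U_i$ is too high. Lemmas 4.1 and 4.2 handle the first two cases. In the third, the privacy bonus costs $O(\Pi/K)$ per arm. The sampling bonus costs $O(\sqrt{T/k})$ over all epochs of rank $k$, and these costs sum to $O(\sqrt{KT})$. For (c), $V_i$ falls below $\mu_1$ after about $\ln(T)/\mathcal K_{\inf}(p_i,\mu_1)$ pulls. Appendix C gives the full proof.

### 4.3 Privacy Analysis of GDP-UCB

**Theorem 4.5.** *GDP-UCB is $\eta$-GDP and $\eta^2/2$-zCDP for every horizon.*

**Discussion.** Table 1 compares the guarantees. Constants are omitted, and all gaps equal $\Delta$.

*Table 1: Privacy and regret bounds.*

| Algorithm | Privacy | Problem-dependent | Worst case |
|---|---|---|---|
| DP-TS-UCB, $\alpha=0$ | $\tilde O(T^{1/4})$-GDP | $K\ln(T)/\Delta$ | $\sqrt{KT\ln T}$ |
| DP-TS-UCB, $\alpha=1$ | $O(1)$-GDP | $K\ln^2(T)/\Delta$ | $\sqrt{KT}\ln T$ |
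| AdaC-UCB | $\eta^2/2$-zCDP | $K\ln(T)/\Delta+K\sqrt{\ln T}/\eta$ | $\sqrt{KT\ln T}+K\sqrt{\ln T}/\eta$ |
| GDP-UCB | $\eta$-GDP | $K\ln(e+T\Delta^2)/\Delta+\Pi$ | $\sqrt{KT}+\Pi$ |

*Proof of Theorem 4.5.* Fix neighbours $X^0,X^1$ that differ in round $\tau$. The pulled arms, the ranks and the group boundaries are determined by earlier releases. Round $\tau$ belongs to one epoch and one batch. Given the earlier releases, the release of any other group has the same law on both inputs.

Rescale the two exceptional releases to have identity noise covariance. For either one, let $y^0,y^1$ be its noiseless values on the two inputs, given the earlier releases. The distance $\|y^1-y^0\|_2$ is at most $2^r/(\sqrt2n_r)$ for an epoch and at most $\sqrt2/(2n_0)$ for a batch. Both are at most $s:=\eta/\sqrt2$.

Consider a simulator that knows $X^0$ and $X^1$ and receives $(\xi_1,\xi_2)\sim\mathcal N((\beta s,\beta s),I_2)$ for an unknown $\beta\in\{0,1\}$. It runs the algorithm, but replaces the exceptional epoch release ($j=1$) and batch release ($j=2$) by
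$$y^0+\xi_jw+\mathcal N(0,I-ww^\top),\qquad w=(y^1-y^0)/s.$$
Each $\xi_j$ is used at most once and is independent of everything before its use. Hence this release has conditional law $\mathcal N(y^\beta,I)$, and the simulator reproduces the algorithm on $X^\beta$ exactly.

The two output laws are thus a common post-processing of two identity-covariance Gaussians whose means are $\eta$ apart. Both claims follow. ∎

## 5 Lower Bounds

Algorithms in this section may know $T$. Theorems 5.1 and 5.2 and Corollary 5.3 also hold with $\eta^2/2$-zCDP in place of $\eta$-GDP.

**Theorem 5.1.** *Let $T\ge K\ge2$ and $\eta\in(0,1]$. If $T\ge K\ln(K)/\eta$, every $\eta$-GDP algorithm has regret $\Omega(\sqrt{KT}+\Pi)$ on some Bernoulli instance. The minimax regret is therefore $\Theta(\sqrt{KT}+\Pi)$. If $T<K\ln(K)/\eta$, the minimax regret is $\Omega(T/\ln K)$. All constants are universal.*

Call a Bernoulli instance *regular* if its means lie in $(0,1)$ and its optimal arm is unique. A sequence of algorithms, one for each horizon, is *consistent* if its regret is at most $T^{o(1)}$ on every regular instance.

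**Theorem 5.2.** *Consider a consistent sequence of $\eta_T$-GDP algorithms, where $\eta_T\in(0,1]$. On every regular instance, for all $i\ne1$ and all large $T$,*
$$\Delta_i\mathbb E[N_i]\ge\frac{\ln T}{8\big(e^{4\eta_T\sqrt{\ln T}}-1\big)}.\tag{3}$$
*If the means lie in $[1/4,3/4]$, then for a universal $c>0$ and all large $T$,*
$$\mathcal R(T)\ge c\sum_{i\ne1}\Big(\frac{\ln T}{\Delta_i}+\frac{\sqrt{\ln T}}{\eta_T}\Big).$$

**Corollary 5.3.** *Fix $K$ and privacy levels $\eta_T\in(0,1]$. Under $\eta_T$-GDP:*

*(a) For $\alpha\ge0$, regret $O(\ln^{1+\alpha}T)$ on every instance with a unique optimal arm is attainable if and only if $\eta_T=\Omega(\ln^{-1/2-\alpha}T)$.*

*(b) The bound $\limsup\mathcal R(T)/\ln T\le C^*$ on every instance with $\mu_1<1$ is attainable if and only if $\eta_T\sqrt{\ln T}\to\infty$.*

**Discussion.** One might expect $\min\{T,\sqrt{KT}+\Pi\}$ to be the rate at every horizon, by applying group privacy to the pulls of one arm. However, the rounds of those pulls are random, and Definition 2.1 concerns fixed pairs of inputs. In fact, even the lower bound $\Omega(\min\{T,K/\eta\})$ is false.

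**Proposition 5.4.** *Let $\eta=1/K$ and $T=K/\eta$. As $K\to\infty$, there are $\eta$-GDP algorithms with worst-case regret $o(T)$.*

The next lemma takes the place of group privacy. Let $P_\mu$ be the law of the pulled arms on the Bernoulli instance with means $\mu$. Let $(x,\mu_{-i})$ denote $\mu$ with coordinate $i$ replaced by $x$.

**Lemma 5.5.** *Fix an $(\varepsilon,\delta)$-DP algorithm and a real $n\ge0$, and let $F_i(\mu)=P_\mu\{N_i\le n\}$. There are continuous functions $h_i\ge0$ on $[0,1]^K$ with $\sum_ih_i(\mu)\le T\delta$ such that, for $0\le x\le y\le1$,*
$$F_i(y,\mu_{-i})\ge e^{-(e^\varepsilon-1)n(y-x)}F_i(x,\mu_{-i})-\int_x^yh_i(s,\mu_{-i})\,ds.$$

*Proof sketch of Theorem 5.1.* Give one arm mean $1/2$, and draw the other means uniformly from $[0,1/2]$. Low regret forces a typical arm with a small mean to be pulled rarely. We raise its mean to $1/2$. Along this path it is statistically like the other arms, so on average it receives only an $O(1/K)$ share of the slack $T\delta$. We then raise its mean slightly above $1/2$. Here it may receive all the slack, so we switch to a smaller $\delta$ and a larger $\varepsilon$. This costs little because the second path is short. The arm is now optimal but is still neglected too often. Appendix D gives the full proof.

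## 6 Conclusion

Under $\eta$-GDP, one anytime algorithm attains the optimal problem-dependent order, the non-private asymptotic constant and, for $T\ge K\ln(K)/\eta$, the minimax rate. We have not determined the minimax rate at shorter horizons, where it lies between $\Omega(T/\ln K)$ and $T$. The exact asymptotic constant when $\eta_T\sqrt{\ln T}$ stays bounded also remains open.

## Appendix A: Useful Facts

**Fact A.1.** Suppose $\mathbb P\{\xi>x\}\le e^{-x^2/(2\sigma^2)}$ for all $x\ge0$. Integrating the tail gives, for $u\ge0$,
$$\mathbb E(\xi-u)_+\le\sigma\sqrt{\pi/2}\;e^{-u^2/(2\sigma^2)}.$$
The hypothesis holds for $\mathcal N(0,\sigma^2)$. By Hoeffding's inequality, it holds with $\sigma^2=1/(4n)$ for either signed deviation of a mean of $n$ independent $[0,1]$ variables.

**Fact A.2.** For fixed $p,s>0$, the sum $\sum_{r\ge0}(2^rx)^pe^{-(2^rx)^s}$ is bounded uniformly in $x>0$. Indeed, the terms on each side of $2^rx=1$ are dominated by a geometric series.

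**Fact A.3** (Honda and Takemura, 2010). For $\mu\in(0,1)$ and $X\sim p$ on $[0,1]$,
$$\mathcal K_{\inf}(p,\mu)=\max_{\lambda\in[0,1]}\mathbb E\ln\Big(1+\lambda\frac{\mu-X}{1-\mu}\Big).$$

**Fact A.4.** Let $\eta\le1$ and $z\ge1$. An algorithm that is $\eta$-GDP or $\eta^2/2$-zCDP is $(2\eta z,\eta e^{-z^2/2})$-DP.

*Proof.* Put $\varepsilon=\eta z+\eta^2/2\le2\eta z$. For GDP,
$$\delta_\eta(\varepsilon)\le\Phi(-z)-\Phi(-z-\eta)\le\eta e^{-z^2/2}.$$
For zCDP, let $\Lambda=\ln(dP/dQ)$ and $s=z/\eta$. Then $\mathbb E_Pe^{s\Lambda}\le e^{s(s+1)\eta^2/2}$, so
$$P(S)-e^\varepsilon Q(S)\le\mathbb E_P(\Lambda-\varepsilon)_+\le s^{-1}\mathbb E_Pe^{s(\Lambda-\varepsilon)}\le\eta e^{-z^2/2}.\qquad∎$$

## Appendix B: Proofs for Lemmas 4.1 and 4.2

In Appendices B and C, we draw in advance an i.i.d. reward sequence for each arm, together with all noise variables. The $s$-th pull of an arm reveals its $s$-th reward. This leaves the law of the run unchanged and defines $\hat\mu_{i,r}$, $Z_{i,r}$ and $W_{i,b}$ for all $r$ and $b$.

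*Proof of Lemma 4.1.* Let $q\le\mu_1$. A rounded reward $Y$ of arm 1 has mean at least $\mu_1$, so
$$\mathbb Ee^{f_{q,\lambda}(Y)}=1+\lambda\frac{q-\mathbb EY}{1-q}\le1.$$
For $Z\sim\mathcal N(0,4n_0^2)$ and any real $c$, we have $\mathbb Ee^{cZ-2n_0^2c^2}=1$. By independence, $\mathbb Ee^{W_{1,b}(q,\lambda)}\le1$.

Apply Markov's inequality and a union bound over $b$ and over the pairs $(q,\lambda)\in G_b^2$ with $q\le\mu_1$. This gives
$$\mathbb P\{V_1(t)\le\mu_1\}\le\sum_{b\ge1}\frac{b^2}{b^4t\ln^2(et)}\le\frac2{t\ln^2(et)}.$$
Finally, $\sum_{t\ge1}1/(t\ln^2(et))\le2$. ∎

*Proof of Lemma 4.2.* By (1), the quantity $(\mu_1-\gamma-U_1(t))_+$ is at most
$$\sum_{r:k_{1,r}\ge1}\big(\mu_1-\hat\mu_{1,r}-\gamma-u_r(t/k_{1,r})\big)_++\sum_{r\ge0}\big(-Z_{1,r}-v_r(t)\big)_+.$$
The rank $k_{1,r}$ is determined without reading any reward in epoch $r$ of arm 1. It is therefore independent of $\hat\mu_{1,r}$. Given $k_{1,r}=k\ge1$, Fact A.1 bounds the expectation of term $r$ in the first sum by
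$$n_r^{-1/2}e^{-2n_r\gamma^2}\min\{1,(kn_r/t)^2\}.$$
It bounds the expectation of term $r$ in the second sum by $\sqrt\pi\,2^{-r}\min\{1,(Kn_0/t)^2\}$.

Now sum over $t$ using $\sum_{t\le T}\min\{1,(x/t)^2\}\le\min\{T,2x\}$. The noise terms total at most $4\sqrt\pi Kn_0\le8Kn_0$. ∎

## Appendix C: Proofs for Theorem 4.3

For a suboptimal arm $i$, let $O_i$ count the rounds $t\le T$ with $i_t=i$ and $U_i(t)>\mu_i+\Delta_i/2$. Define
$$B_i=\sum_{r:k_{i,r}\ge1}2n_r\,\mathbf 1\{u_r(T/k_{i,r})>\Delta_i/8\}.$$

**Lemma C.1.** *We have $\Delta_i\mathbb EO_i\le\Delta_i\mathbb EB_i+O(1/\Delta_i+\Pi/K)$. Moreover, on every run,*
$$\Delta_iB_i=O\Big(\frac{\ln(e+T\Delta_i^2)}{\Delta_i}\Big),\qquad\sum_{i:\Delta_i>0}\Delta_iB_i=O(\sqrt{KT}).$$

*Proof.* Epoch 0 contributes at most $n_0$ to $O_i$. Epoch $r+1$ has $2n_r$ pulls. It contributes only if $k_{i,r}\ge1$ and one of
$$\hat\mu_{i,r}-\mu_i,\qquad Z_{i,r},\qquad v_r(T),\qquad u_r(T/k_{i,r})$$
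exceeds $\Delta_i/8$. By Facts A.1 and A.2, the first two cases contribute in expectation at most
$$\sum_r2n_r\Big(e^{-n_r\Delta_i^2/32}+e^{-4^r\Delta_i^2/256}\Big)=O\Big(\frac1{\Delta_i^2}+\frac{n_0}{\Delta_i}\Big).$$
The third case requires $n_r<8n_0\sqrt{8\ln_+(T/(Kn_0))}/\Delta_i$. Since $1/\eta\le n_0\le2/\eta$, a geometric sum bounds its contribution by $O(\Pi/(K\Delta_i))$. The fourth case contributes at most $B_i$. This proves the first claim.

An epoch counted in $B_i$ satisfies $n_r\Delta_i^2<64\ln_+(T/n_r)$. Either $n_r\le\Delta_i^{-2}$ or $T/n_r\le T\Delta_i^2$. In both cases $n_r\le64\ln(e+T\Delta_i^2)/\Delta_i^2$, and a geometric sum gives the second claim.

For each $r$, the nonzero ranks $k_{i,r}$ are distinct elements of $\{1,\dots,K\}$. Using $\sqrt{\ln x}\le x^{1/4}$ for $x\ge1$, we obtain
$$\sum_i\Delta_iB_i\le16\sum_{k=1}^K\sum_rn_ru_r(T/k)\le16\sum_{k=1}^K\ \sum_{r:n_r\le T/k}\Big(\frac{n_rT}k\Big)^{1/4}=O\Big(\sum_{k=1}^K\sqrt{T/k}\Big).$$
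The last expression is $O(\sqrt{KT})$. ∎

**Regret decomposition.** Fix $\Delta_*>0$. Consider a round with $i_t=i$ and $\Delta_i\ge\Delta_*$. Suppose that it is not counted in $O_i$ and that $V_1(t)>\mu_1$. Then
$$\theta_1(t)\le\theta_i(t)\le U_i(t)\le\mu_1-\Delta_i/2,$$
so $U_1(t)\le\mu_1-\Delta_i/2$. It follows that $\Delta_i\le4(\mu_1-\Delta_*/4-U_1(t))_+$. With Lemma 4.1, this gives
$$\sum_{i:\Delta_i\ge\Delta_*}\Delta_i\mathbb EN_i\le4+4D(\Delta_*/4)+\sum_{i:\Delta_i\ge\Delta_*}\Delta_i\mathbb EO_i.\tag{4}$$

**Proof of (a).** Take $\Delta_*=\sqrt{K/T}$. Arms with smaller gaps cost at most $\sqrt{KT}$ in total. Lemma C.1 bounds the last sum in (4) by $O(\sqrt{KT}+\Pi)$. Since $k_{1,r}\le K$, Lemma 4.2 gives
$$D(\Delta_*/4)\le\sum_r\min\{T/\sqrt{n_r},\,2K\sqrt{n_r}\}+8Kn_0=O(\sqrt{KT}+\Pi),$$
where we split the sum at $n_r=T/K$. ∎

**Proof of (b).** Take $\Delta_*=\min_{i\ne1}\Delta_i$, so that the left side of (4) is $\mathcal R(T)$. Lemma 4.2 gives
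$$4D(\Delta_*/4)\le8\sum_r\sqrt{n_r}\,e^{-n_r\Delta_*^2/8}+8\,\mathbb E\sum_r\sqrt{n_r}\,(k_{1,r}-1)_++32Kn_0.$$
The first sum is $O(1/\Delta_*)$ by Fact A.2.

An arm $i$ that has opened epoch $r$ satisfies $n_r\le N_i+n_0$. Also, $\sum_{r:n_r\le x}\sqrt{n_r}\le4\sqrt x$. Therefore
$$8\sum_r\sqrt{n_r}\,(k_{1,r}-1)_+\le32\sum_{i\ne1}\sqrt{N_i+n_0}\le\sum_{i\ne1}\Big(\frac{\Delta_iN_i}2+\frac{512}{\Delta_i}+32n_0\Big).$$
Substituting into (4) and applying Lemma C.1 yields
$$\mathcal R(T)\le\frac{\mathcal R(T)}2+O\Big(\sum_{i\ne1}\frac{\ln(e+T\Delta_i^2)}{\Delta_i}+\Pi\Big).$$
Since $\mathcal R(T)\le T$ is finite, rearranging proves (b). ∎

**Proof of (c).** Constants here may depend on the instance and on the choices below, but not on $T$ or $\eta$. The assumption gives $n_0^2=o(\ln T)$. Fix a suboptimal arm $i$ and $0<\kappa<\mathcal K_{\inf}(p_i,\mu_1)$.

*Choice of a test.* Let $X\sim p_i$. By Fact A.3 and concavity in $\lambda$, some $\lambda\in(0,1)$ has $\mathbb Ef_{\mu_1,\lambda}(X)>\kappa$. By continuity, some $q\in(0,\mu_1)$ has $g:=\mathbb Ef_{q,\lambda}(X)>\kappa$. Put $\gamma=(\mu_1-q)/3$.

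Choose $(q_b,\lambda_b)\in G_b^2$ converging to $(q,\lambda)$, and write $W_b=W_{i,b}(q_b,\lambda_b)$. The functions $f_{q_b,\lambda_b}$ converge uniformly on $[0,1]$ to $f_{q,\lambda}$, so they are bounded in absolute value by some $M$. For large $b$, we also have $q_b\le\mu_1-2\gamma$.

*Concentration.* The ratio $\mathbb EW_b/m_b$ does not depend on $n_0$, and it converges to $g$. Indeed, rounding moves a reward of batch $j$ by at most $1/j$, and the subtracted terms total $O(n_0^2b^2)=O(m_b/b)$.

The random part of $W_b$ is a sum of $m_b$ independent variables in $[-M,M]$ and an independent Gaussian of variance at most $4n_0^2M^2\sum_{j\le b}j\le4M^2m_b$. Thus $W_b-\mathbb EW_b$ is sub-Gaussian with variance proxy $5M^2m_b$. Since $m_b\ge b^2$, there are constants $b_0$ and $c>0$ such that
$$\mathbb P\{W_b<\kappa m_b+4\ln b\}\le e^{-cm_b}\qquad(b\ge b_0).\tag{5}$$

*Counting pulls.* Let $b_T$ be the least $b$ with $\kappa m_b\ge\ln(T\ln^2(eT))$. Since $n_0^2=o(\ln T)$, we have $b_T\to\infty$. Since $m_b/m_{b-1}\to1$, it follows that $m_{b_T}=(1+o(1))\ln(T)/\kappa$.

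Let $T$ be large and $b\ge b_T$. Outside the event in (5), $V_i(t)\le\mu_1-2\gamma$ in every round $t\le T$ at which arm $i$ has exactly $b$ complete batches. Also, $m_{b+1}-m_b\le4m_b$. So the expected number of pulls of $i$ made with $V_i(t)>\mu_1-2\gamma$ is at most
$$m_{b_T}+\sum_{b\ge b_T}4m_be^{-cm_b}=m_{b_T}+O(1).$$

Every other pull of $i$ has $\theta_1(t)\le\mu_1-2\gamma$. By Lemmas 4.1 and 4.2 and Fact A.2, the expected number of such rounds is at most
$$4+D(\gamma)/\gamma=O(K/\gamma^2+Kn_0/\gamma)=o(\ln T).$$
Hence $\limsup\mathbb EN_i/\ln T\le1/\kappa$. Let $\kappa$ increase to $\mathcal K_{\inf}(p_i,\mu_1)$, multiply by $\Delta_i$, and sum over the arms. ∎

## Appendix D: Proofs for the Lower Bounds

The proofs of Theorems 5.1 and 5.2 use privacy only through Fact A.4, so they cover both GDP and zCDP.

### D.1 Proof of Lemma 5.5

Fix an arm sequence $\omega=(\omega_1,\dots,\omega_T)$. On a deterministic input, the probability of $\omega$ depends only on the entries $X_{\omega_t}(t)$, $t\le T$.

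Let $P_t^0$ and $P_t^1$ be the output laws when $X_t$ is replaced by the all-zeros or the all-ones vector, respectively, and the other rounds are drawn from the instance $\mu$. Then $P_\mu(\omega)$ is a multi-affine function of $(\mu_{\omega_1},\dots,\mu_{\omega_T})$, and
$$P_\mu(\omega)=(1-\mu_{\omega_t})P_t^0(\omega)+\mu_{\omega_t}P_t^1(\omega),\qquad\frac{\partial P_\mu(\omega)}{\partial\mu_i}=\sum_{t:\omega_t=i}\big(P_t^1(\omega)-P_t^0(\omega)\big).$$

Put $d_t(\omega)=(P_t^0(\omega)-e^\varepsilon P_t^1(\omega))_+$. Applying DP to the set $\{\omega:d_t(\omega)>0\}$ and averaging over the other rounds gives $\sum_\omega d_t(\omega)\le\delta$. Moreover,
$$P_t^0(\omega)-P_t^1(\omega)\le(e^\varepsilon-1)P_\mu(\omega)+d_t(\omega).\tag{6}$$
This is immediate if the left side is nonpositive. Otherwise $P_t^1(\omega)\le P_\mu(\omega)$, and (6) follows from the definition of $d_t$.

Define $h_i(\mu)=\sum_t\sum_{\omega:\omega_t=i}d_t(\omega)$. These functions are continuous and sum to at most $T\delta$. Sum (6) over the sequences $\omega$ with at most $n$ pulls of arm $i$ and over the rounds of those pulls. This gives
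$$-\partial F_i/\partial\mu_i\le(e^\varepsilon-1)nF_i+h_i.$$
Multiplying by $e^{(e^\varepsilon-1)n\mu_i}$ and integrating from $x$ to $y$ proves the lemma. ∎

### D.2 Proof of Theorem 5.1

Let $R$ be the algorithm's worst-case regret over Bernoulli instances. Even without privacy, $R=\Omega(\sqrt{KT})$ for $T\ge K$ (Auer et al., 2002). Put
$$a=\max\{\eta T/K,\ \ln K,\ 10^3\},\qquad L=\ln a.$$
We prove that $R=\Omega(T\sqrt L/a)$. This quantity has order $\Pi$ if $\eta T/K\ge\ln K$, and it is $\Omega(T/\ln K)$ otherwise. The matching upper bound is Theorem 4.3(a).

Increasing $\eta$ weakens the privacy requirement, so we may replace $\eta$ by $aK/T$. The goal becomes $R=\Omega(K\sqrt L/\eta)$. If $\eta\ge L/a$, then $K\sqrt L/\eta\le\sqrt{KT}$ and we are done. Assume from now on that $\eta<L/a$.

**Two privacy guarantees.** Apply Fact A.4 with $z=2\sqrt L$ and with $z=2\sqrt a$. Since $e^{2a}\ge Ka^2$, the algorithm is $(\varepsilon_j,\delta_j)$-DP for $j=1,2$, where
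$$\varepsilon_1=4\eta\sqrt L,\quad T\delta_1=K/a,\qquad\varepsilon_2=4\eta\sqrt a,\quad T\delta_2=1/a.$$
We have $\varepsilon_1\le\varepsilon_2\le4L/\sqrt a\le1$, so $e^{\varepsilon_j}-1\le2\varepsilon_j$.

**The prior.** Let $n=\sqrt L/(48\eta)$. Set $\mu_1=1/2$ and draw $\mu_2,\dots,\mu_K$ independently and uniformly from $[0,1/2]$. For $x\in[0,1]$, define
$$\bar F(x)=\frac1{K-1}\sum_{i\ge2}\mathbb E_{\mu_{-i}}F_i(x,\mu_{-i}).$$
An arm with mean at most $1/4$ that is pulled more than $n$ times costs at least $n/4$. Averaging over the prior gives
$$R\ge\frac{(K-1)n}2\int_0^{1/4}(1-\bar F(x))\,dx.$$
If $\bar F\le1/2$ throughout $[0,1/4]$, then $R\ge(K-1)n/16$, as required. Otherwise, fix $x_0\le1/4$ with $\bar F(x_0)>1/2$.

**From $x_0$ to $1/2$.** Apply Lemma 5.5 with $(\varepsilon_1,\delta_1)$, and average over $i\ge2$ and $\mu_{-i}$. We have $(e^{\varepsilon_1}-1)n(1/2-x_0)\le\varepsilon_1n=L/12$. Because $\mu_i$ is uniform on $[0,1/2]$, the averaged integral term is at most
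$$\frac1{K-1}\sum_{i\ge2}\mathbb E_{\mu_{-i}}\int_0^{1/2}h_i(s,\mu_{-i})\,ds=\frac{\mathbb E_\mu\sum_{i\ge2}h_i(\mu)}{2(K-1)}\le\frac{T\delta_1}{2(K-1)}\le\frac1a.$$
Thus $\bar F(1/2)\ge\frac12a^{-1/12}-1/a$.

**From $1/2$ to $y=1/2+a^{-1/2}$.** Apply Lemma 5.5 with $(\varepsilon_2,\delta_2)$. Now $(e^{\varepsilon_2}-1)na^{-1/2}\le\sqrt L/6\le L/6$, and the integral term is at most $T\delta_2=1/a$. Hence
$$\bar F(y)\ge\tfrac12a^{-1/4}-2/a\ge\tfrac14a^{-1/4}.$$

So there is an instance in which some arm $i$ has mean $y$, all other means are at most $1/2$, and $\mathbb P\{N_i\le n\}\ge a^{-1/4}/4$. Since $n\le T/2$,
$$R\ge a^{-1/2}\cdot\frac T2\cdot\frac{a^{-1/4}}4=\frac{Ka^{1/4}}{8\eta}\ge\frac{K\sqrt L}{8\eta}.\qquad∎$$

### D.3 Proofs of Theorem 5.2 and Corollary 5.3

Write $x_T=\eta_T\sqrt{\ln T}$.

*Proof of Theorem 5.2.* Fix $i\ne1$. Let $n=2\mathbb E_\mu N_i$ and $y=\mu_1+\min\{\Delta_i,(1-\mu_1)/2\}$. Markov's inequality gives $F_i(\mu)\ge1/2$. Consistency at $\mu$ gives $n\le T/2$ for large $T$. Consistency at $(y,\mu_{-i})$ then gives $F_i(y,\mu_{-i})\le T^{-1+o(1)}$.

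By Fact A.4 with $z=2\sqrt{\ln T}$, the algorithm is $(4x_T,T^{-2})$-DP. Since $y-\mu_i\le2\Delta_i$, Lemma 5.5 yields
$$\tfrac12\exp\big(-4(e^{4x_T}-1)\Delta_i\mathbb EN_i\big)-1/T\le T^{-1+o(1)}.$$
This implies (3) for large $T$.

For the second claim, let $\mathrm{kl}$ denote the Bernoulli divergence. The standard change-of-measure inequality (Garivier et al., 2019) gives
$$\mathbb E[N_i]\,\mathrm{kl}(\mu_i,y)\ge\mathrm{kl}\big(F_i(\mu),F_i(y,\mu_{-i})\big)\ge(\tfrac12-o(1))\ln T.$$
If the means lie in $[1/4,3/4]$, then $y\in[1/4,7/8]$ and $\mathrm{kl}(\mu_i,y)=O(\Delta_i^2)$. Hence $\Delta_i\mathbb EN_i=\Omega(\ln(T)/\Delta_i)$. When $x_T\ge1$, this is also $\Omega(\sqrt{\ln T}/\eta_T)$. When $x_T\le1$, we have $e^{4x_T}-1\le54x_T$, so (3) gives $\Omega(\sqrt{\ln T}/\eta_T)$. ∎

*Proof of Corollary 5.3.* Sufficiency follows from Theorem 4.3(b) and (c). For necessity, either guarantee implies consistency, so (3) applies.

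For (a), suppose that $x_T\ln^\alpha T\to0$ along a subsequence. Then (3) gives $\mathcal R(T)/\ln^{1+\alpha}T\to\infty$ along it, on every regular instance.

For (b), suppose that $x_T\le M$ along a subsequence. Then every regular instance has $\limsup\mathcal R(T)/\ln T\ge1/(8e^{4M})$. Take $\mu_i=1/2$ for $i\ne1$. Then $C^*\to0$ as $\mu_1\to1$, so the guarantee fails when $\mu_1$ is close enough to 1. ∎

## Appendix E: Proof of Proposition 5.4

All asymptotic statements are for $K\to\infty$, uniformly over instances. Here $\eta=1/K$ and $T=K^2$. Put
$$\gamma=(\ln K)^{-1/6},\qquad n=\lceil\gamma K\rceil,\qquad\ell=\lceil\sqrt K\rceil,\qquad\varepsilon=\frac{\sqrt{\ln K}}{8K}.$$

**Algorithm.** Pull independent uniform arms for $Kn$ rounds. Let $S_j$ be the total reward collected from arm $j$, and let $M$ be the average of the $\ell$ largest $S_j$. Using independent Laplace noise, release
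$$Q=M+1+K^{3/4}\ln K+\mathrm{Lap}(K^{3/4}),\qquad Y_j=\max\{S_j,Q\}+\mathrm{Lap}(1/\varepsilon).$$
Form a list of the arms with $Y_j>Q+n\gamma$, together with $\lceil K^{3/4}\rceil$ independent uniform arms. Run GDP-UCB afresh on this list, with parameter $\eta$, for the remaining rounds.

**Privacy.** If the changed round $\tau$ lies in the second stage, condition on the first stage and apply Theorems 4.5 and 2.2. If it lies in the first stage, the second stage is post-processing, so it suffices to analyze the first.

Given the exploration arms, $M$ has sensitivity $1/\ell$, so releasing $Q$ is $(K^{-5/4},0)$-DP. Given $Q$ as well, releasing $Y$ is $(\varepsilon,0)$-DP. For large $K$, the first stage is therefore $(2\varepsilon,0)$-DP.

We also bound the total variation distance between the two first-stage laws. Let $S^-$ be the vector of sums without round $\tau$. The arm $J=i_\tau$ is uniform and independent of $S^-$. On the first input, with probability at least $1-\ell/K-1/(2K)\ge1-2K^{-1/2}$, the arm $J$ is outside the top $\ell$ of $S^-$ (ties broken by index) and $Q\ge M+1$. In that case $S_J\le S_J^-+1\le Q$ on both inputs, so the two conditional laws of $Y$ coincide.

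An $(\varepsilon',0)$-DP release has total variation at most $\varepsilon'$. The total variation of the first stage is therefore at most
$$K^{-5/4}+2\varepsilon K^{-1/2}\le2K^{-5/4}.$$

On the other hand, $\delta_\eta(u)=\mathbb E(1-e^{u-\Lambda})_+$ for $\Lambda\sim\mathcal N(\eta^2/2,\eta^2)$. For $0\le u\le2\varepsilon$ and large $K$, this gives
$$\delta_\eta(u)\ge(1-e^{-\eta})\,\Phi\big(-1-\tfrac14\sqrt{\ln K}\big)=K^{-33/32-o(1)}\ge2K^{-5/4}.$$
Thus $(u,\delta_\eta(u))$-DP follows from the total variation bound when $u\le2\varepsilon$, and from pure DP when $u\ge2\varepsilon$. By Theorem 2.2, the algorithm is $\eta$-GDP.

**Regret.** With probability $1-o(1)$, all of the following hold:

- $|S_j-n\mu_j|\le n\gamma$ for every $j$, by Bernstein's inequality.
- $M\le Q\le M+n\gamma$.
- The noise in $Y_j$ exceeds $n\gamma$ in absolute value for only $o(K)$ arms, and arm 1 is not among them. This uses $n\gamma\varepsilon\to\infty$ and Markov's inequality.

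On this event, at most $\ell$ arms have $S_j>Q$, so the list has size $s=o(K)$.

If $S_1>Q+2n\gamma$, then arm 1 is listed. Otherwise $M\ge n(\mu_1-4\gamma)$, so the $\ell$ arms with the largest sums have average gap at most $5\gamma$. At least $\ell/2$ arms then have gap at most $10\gamma$. The uniform part of the list misses all of them with probability at most $e^{-K^{1/4}/2}$.

Hence, with probability $1-o(1)$, the list has size $s=o(K)$ and contains an arm with gap at most $10\gamma$. By Theorem 4.3(a), the regret is at most
$$Kn+10\gamma T+O\Big(\sqrt{KT}+T\,\frac sK\sqrt{\ln(e+K/s)}\Big)+o(T)=o(T).\qquad∎$$
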